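# On Stable Hereditary Classes, First-Order Logical Decision Trees Express Exactly the Queries of Bounded Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a syntax-free description of the queries expressible by safe first-order logical decision trees (FOLDTs) with equality. On every hereditary class of finite interpretations that is stable for quantifier-free formulas, they are exactly the queries of *bounded sensitivity*: only boundedly many elements change the answer when deleted alone. On dependent (NIP) classes, bounded sensitivity characterizes $\Delta_2$. Once unary predicates may be added, both hypotheses are necessary. We deduce that expressibility of a monadic second-order (MSO) query by a FOLDT, or in $\Delta_2$, is decidable on MSO-definable hereditary classes of bounded treewidth or clique-width.

## 1 Introduction

First-order logical decision trees (FOLDTs) [2] are the hypothesis language of the Tilde system. Gillis and Van den Bussche [11] showed that safe FOLDTs have the power of boolean combinations of safe existential sentences. This puts them inside $\Delta_2$, the class associated with learning in the limit [19]. As properties beyond their reach, that paper gives "some blue node has edges to all red nodes" and "every blue node has an edge to some red node":

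$$(\exists x)(B(x)\wedge(\forall y)(R(y)\to E(x,y))), \qquad (*)$$

$$(\forall x)(B(x)\to(\exists y)(R(y)\wedge E(x,y))). \qquad (\dagger)$$

Three questions remain. Can we tell from the behavior of a query whether some tree expresses it? Can an algorithm tell? And when do trees exhaust $\Delta_2$? If infinite interpretations are admitted, they always do, by a classical compactness argument [6]. The examples given to a learner, however, are finite and usually of a restricted kind, such as molecules, parse trees or sequences.

We study these questions on *hereditary* classes of finite interpretations, those closed under deleting elements. Call an element *critical* if deleting it changes the answer to the query. The query has *bounded sensitivity* if the number of critical elements is bounded over the class. With equality allowed in the trees, it is easy to see that

$$\text{safe FOLDT}\ \subseteq\ \Delta_2\ \subseteq\ \text{bounded sensitivity}.$$

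We show that these inclusions are governed by the quantifier-free versions of two dividing lines from model theory. On a *dependent* class the second inclusion is an equality. On a *stable* class both are. If a hypothesis fails, then so does its conclusion, after adding unary predicates. The query is not assumed to be first-order, or even computable.

Sparse hereditary classes are stable. On planar graphs, for instance, counting critical nodes shows that $(*)$ is expressible by a FOLDT after all, whereas $(\dagger)$ is not. The characterization also yields algorithms. On MSO-definable hereditary classes of bounded treewidth or clique-width, we can decide whether an MSO query is in $\Delta_2$ and whether it has a FOLDT.

Such algorithms were known, by algebraic methods, for regular languages of words [25,20] and of forests [4,3]. Preservation theorems on sparse classes [1] start from a first-order sentence. So does the work of Sankaran, with Adsul and Chakraborty [21], whose *cruxes* are the certificates used below.

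For propositional decision trees, depth is controlled by sensitivity [24,13], where one counts both deletions and insertions. We must count deletions only, since even $(\exists x)B(x)$ is sensitive to arbitrarily many insertions. One-sided measures of this kind are studied in [15,5], and [5] shows that one-sided sensitivity equals certificate size for monotone and for symmetric functions. In general the former does not bound the latter (Lemma 8).

## 2 Preliminaries

A *vocabulary* is a finite set of relation symbols of positive arity. Formulas may use equality. Interpretations are finite unless stated otherwise, and we admit the empty one. For $X\subseteq\mathrm{dom}(I)$, the interpretation induced on $X$ is $I[X]$.

Throughout, $\mathcal C$ is a *hereditary* class: it is closed under isomorphism and under passing from $I$ to $I[X]$. A *query* on $\mathcal C$ is any isomorphism-invariant function $Q:\mathcal C\to\{\text{yes},\text{no}\}$. A *coloring* of $\mathcal C$ is the class of all expansions of its members by a fixed finite set, possibly empty, of new unary symbols.

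A *$\Sigma_2$-sentence* is a finite disjunction of sentences $(\exists\bar x)(\alpha\wedge(\forall\bar y)\beta)$ with $\alpha,\beta$ quantifier-free. On nonempty interpretations this is the usual class $\exists^*\forall^*$. A query is in $\Delta_2$ if both it and its negation are expressed on $\mathcal C$ by $\Sigma_2$-sentences.

Let $\varphi(\bar x;\bar y)$ be quantifier-free. A *ladder* of length $d$ for $\varphi$ consists of tuples $\bar a_1,\bar b_1,\dots,\bar a_d,\bar b_d$ in one interpretation such that $\varphi(\bar a_i;\bar b_j)$ holds exactly when $j\le i$. The formula *shatters* $\bar a_1,\dots,\bar a_d$ if every subset of $\{1,\dots,d\}$ equals $\{i\mid\varphi(\bar a_i;\bar b)\}$ for some $\bar b$.

The class $\mathcal C$ is *stable* if each quantifier-free formula has only ladders of bounded length in $\mathcal C$. It is *dependent* if each such formula shatters only boundedly many tuples. Stable classes are dependent. Both properties are preserved by boolean combinations of formulas [23]. Hence it suffices to check atomic formulas, and both properties pass to colorings.

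*Example 1.* A ladder of length $d$ for a relational atom yields $d(d+1)/2$ distinct tuples of that relation on $O(d)$ elements. So $\mathcal C$ is stable whenever its $n$-element members have $o(n^2)$ tuples. This covers bounded degree, bounded treewidth, planar graphs, and graphs without a $K_{t,t}$ subgraph. Words, viewed as colored linear orders, are dependent but not stable.

## 3 First-Order Logical Decision Trees

A *FOLDT* is a finite binary tree with conjunctions of literals at the internal nodes and `yes` or `no` at the leaves. The *leftish ancestors* of a node are the ancestors at which the path to it turns left. The *test* of an internal node is the existential closure of the conjunction of its label with those of its leftish ancestors.

To classify $I$, start at the root, go left when the test is true in $I$, and go right otherwise. This agrees with the semantics of [11], by the proof of Lemma 1 there. The tree is *safe* if each variable of a negative literal occurs in a positive literal, either earlier in the same label or at a leftish ancestor.

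We allow equality literals, which the definition in [11] does not include. Proposition 1 treats trees without them.

### 3.1 Sensitivity

Let $f$ be a function on the subsets of a finite set $V$, and let $X\subseteq V$.

- An element $e\in X$ is *critical* for $X$ if $f(X\setminus\{e\})\ne f(X)$.
- The *sensitivity* of $f$ is the largest number of elements critical for one set.
- A set $C\subseteq X$ is a *certificate* of $X$ if $f(Y)=f(X)$ whenever $C\subseteq Y\subseteq X$.
- A set $S$ *upsets* a set $U$ if $f(U\cup S)\neq f(U)$.

A certificate of $X$ contains every element critical for $X$. The sensitivity of a tuple of functions is at most the sum of their sensitivities.

We apply these notions to a query $Q$ through the functions $f_I(X)=Q(I[X])$. By heredity, if each $I\in\mathcal C$ has at most $k$ critical elements, then every $f_I$ has sensitivity at most $k$. All bounds of this kind are taken to be positive integers.

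The *rank* of $I$ is the largest $r\geq 0$ for which there is a chain $X_1\subseteq\dots\subseteq X_r\subseteq\mathrm{dom}(I)$ with $f_I(X_i)=\text{yes}$ exactly for odd $i$. Since $\mathrm{dom}(I)$ cannot extend a longest chain, $Q(I)=\text{yes}$ if and only if the rank of $I$ is odd. Deleting elements cannot raise the rank.

*Example 2.* Consider $(*)$ on colored simple graphs without a $K_{t,t}$ subgraph. In a yes-instance, only a unique witness can be critical. In a no-instance, each critical node is red, and some blue node is adjacent to all red nodes except that one. From $2t$ critical nodes we would obtain a $K_{t,t}$. So the sensitivity is bounded. For $(\dagger)$, every red node is critical in a perfect matching between blue and red nodes.

## 4 The expressive power of safe FOLDTs on hereditary classes

Our main results are the following.

**Theorem 1.** *For a hereditary class $\mathcal C$ of finite interpretations, the following are equivalent.*

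1. *$\mathcal C$ is stable.*
2. *On every coloring of $\mathcal C$, safe FOLDTs express exactly the queries of bounded sensitivity.*
3. *On every coloring of $\mathcal C$, safe FOLDTs express exactly the $\Delta_2$ queries.*

**Theorem 2.** *A hereditary class $\mathcal C$ of finite interpretations is dependent if and only if, on every coloring of $\mathcal C$, the $\Delta_2$ queries are exactly the queries of bounded sensitivity.*

Lemmas 2 and 3 restate expressibility in terms of certificates and rank. The difficulty is that sensitivity concerns single deletions, while a certificate must withstand arbitrarily many. Lemmas 4–7 bridge this gap. Lemmas 8 and 9 show that the hypotheses are necessary.

### 4.1 Certificates and rank

**Lemma 1.** *Let $f$ have sensitivity at most $k$, and let $U\subseteq X$. Then $f(U\cup S)=f(X)$ for some $S\subseteq X\setminus U$ with $|S|\le k$. In particular, a set that upsets $U$ has a subset of size at most $k$ that upsets $U$.*

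*Proof.* Take $S\subseteq X\setminus U$ minimal with $f(U\cup S)=f(X)$. All its elements are critical for $U\cup S$. □

The vocabulary is finite and $Q$ is isomorphism-invariant. So for each $m$ there is a quantifier-free formula $q_m(x_1,\dots,x_m)$ stating, in every $I\in\mathcal C$, that $f_I(\{x_1,\dots,x_m\})=\text{yes}$.

**Lemma 2.** *A query is in $\Delta_2$ if and only if the members of $\mathcal C$ have certificates of bounded size. Such a query has bounded sensitivity.*

*Proof.* For a $\Delta_2$ query, one of the two $\Sigma_2$-sentences holds in $I$, and its existential witnesses form a certificate.

Conversely, certificates of size at most $c$ give sensitivity at most $c$. By Lemma 1, the query is then expressed by

$$\bigvee_{m=0}^{c}(\exists x_1,\dots,x_m)\big(q_m(\bar x)\wedge(\forall y_1,\dots,y_c)\,q_{m+c}(\bar x,\bar y)\big).$$

The same argument applies to its negation. □

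The next lemma uses the classical difference-hierarchy argument. Sensitivity and alternation are combined for propositional functions in [16].

**Lemma 3.** *A query is expressible by a safe FOLDT if and only if it has bounded sensitivity and bounded rank. Such a query is in $\Delta_2$.*

*Proof.* Run a FOLDT on $I$, and take the elements of a satisfying assignment for the last successful test, if there is one. When other elements are deleted, the successful tests on the path still succeed and the failed ones still fail. So we have certificates of bounded size, and Lemma 2 applies. Along an increasing chain each test changes value at most once, so the rank is bounded too.

Conversely, let the sensitivity be at most $k$ and the rank at most $r$. Let $X_1,\dots,X_j$ witness the rank of $I$. The function

$$X\mapsto\big(f_I(X\cap X_1),\dots,f_I(X\cap X_j)\big)$$

has sensitivity at most $rk$. By Lemma 1, it takes the same value on $\mathrm{dom}(I)$ as on some $S$ with $|S|\le rk$. Then $I[S]$ has the same rank as $I$.

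List the nonempty members of $\mathcal C$ with at most $rk$ elements, up to isomorphism, as $H_1,\dots,H_m$ in order of non-increasing rank. Build a chain of $m$ nodes, each the right child of the previous one. Label node $i$ with all literals true of an enumeration of $H_i$, positive literals first. Its left child is a leaf labeled $Q(H_i)$. The last right child is a leaf carrying the answer for the empty interpretation.

This tree is safe, and test $i$ says that $H_i$ embeds in $I$. For nonempty $I$, the first $H_i$ that embeds has the rank of $I$, and hence the same answer. □

### 4.2 From sensitivity to certificates

The counting in the next two lemmas adapts an argument of H.-U. Simon [24]. A two-sided analogue of Lemma 5 is in [14].

**Lemma 4.** *Let $g$ have sensitivity at most $s$. Call $(X_1,X_2)$ a* splitting *of $X$ if $X_1\cup X_2=X$, if $g(X_1)=g(X_2)=g(X)$, and if every element of $X_1\cap X_2$ is critical for both $X_1$ and $X_2$. Then $X$ has at least $2^{|X|-2s}$ splittings, and at least $2^{|X|-3s}$ subsets with value $g(X)$.*

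*Proof.* Let $(X_1,X_2)$ satisfy the first two conditions. We show by induction on $|X_1\cap X_2|$ that at least $2^{|X_1\cap X_2|-2s}$ splittings lie below it under componentwise inclusion.

If $|X_1\cap X_2|\le2s$, take a minimal pair below it that satisfies the first two conditions. This pair is a splitting. Otherwise, some $e\in X_1\cap X_2$ is critical for neither set. Apply the induction hypothesis to $(X_1\setminus\{e\},X_2)$ and to $(X_1,X_2\setminus\{e\})$. The two resulting families are disjoint, since the first component omits $e$ in one and contains $e$ in the other.

The pair $(X,X)$ gives the first claim. In a splitting, $X_2$ consists of $X\setminus X_1$ and some critical elements of $X_1$. So each $X_1$ occurs at most $2^s$ times, which gives the second claim. □

**Lemma 5.** *Let $f$ have sensitivity at most $k$, and put $\ell=k2^{7k}$. For any set $U$ and any sets $S_1,\dots,S_N$ of size at most $k$, the function $J\mapsto f(U\cup\bigcup_{i\in J}S_i)$ has sensitivity at most $\ell$.*

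*Proof.* Fix $J$ and let $X=U\cup\bigcup_{i\in J}S_i$. Dropping a critical index $i$ removes at most $k$ elements from $X$, and different indices remove disjoint sets. Removing these elements one at a time, we find one of them, $e_i$, and a set $W\subseteq X\setminus\{e_i\}$ with $|W|\ge|X|-k$ and $f(W)\ne f(W\cup\{e_i\})$.

On the subsets of $W$, the function $Y\mapsto(f(Y),f(Y\cup\{e_i\}))$ has sensitivity at most $2k$. By Lemma 4, $e_i$ is critical for at least $2^{|X|-7k}$ subsets of $X$. The $e_i$ are distinct, and each of the $2^{|X|}$ subsets has at most $k$ critical elements. So there are at most $k2^{7k}$ critical indices. □

The next proof uses a leave-one-out estimate, as in [10], and Nash's fixed-point map [17]. Its second step is an elementary substitute for a sharp-threshold theorem of the kind found in [9].

**Lemma 6.** *For every $k$ there is an $a$ with the following property. If $f$ has sensitivity at most $k$ on the subsets of a nonempty finite set $V$, then there is a random nonempty set $Z\subseteq V$ of size at most $a$ such that*

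$$\Pr[f(Z\cup Y)=f(V)]\ge 9/10\quad\text{for each }Y\subseteq V\text{ with }|Y|\le a .$$

*Proof.* Let $\mathcal S$ be the family of nonempty subsets of $V$ of size at most $k$, and let $\nu$ be a probability distribution on $\mathcal S$. A *$t$-sample* is a list $S_1,\dots,S_N$ of independent draws from $\nu$, where $N$ is Poisson with mean $t$. Write $Z_t$ for its union, and put

$$u_t(S)=\Pr[S\text{ upsets }Z_t],\qquad \varepsilon(t)=\max_{S\in\mathcal S}u_t(S).$$

Let $s=2\ell$, $K=2^{3s+k(s+1)}$ and $t_0=2K\ell$. These constants depend only on $k$.

**Step 1: some $\nu$ has $\varepsilon(t_0)\le 1/(2K)$.** Append one further draw $S$ to a $t_0$-sample. It upsets $Z_{t_0}$ exactly when its index is critical for the extended list. By Lemma 5 and symmetry, every $\nu$ therefore satisfies

$$\sum_S\nu(S)\,u_{t_0}(S)\le \mathbb E\Big[\frac{\ell}{N+1}\Big]\le\frac{\ell}{t_0}. \tag{1}$$

Let $d(S)=\max(0,u_{t_0}(S)-\ell/t_0)$ and $D=\sum_S d(S)$. Both are continuous in $\nu$. By Brouwer's theorem, the map $\nu\mapsto(\nu+d)/(1+D)$ has a fixed point, at which $d=D\nu$. If $D>0$, then $u_{t_0}(S)>\ell/t_0$ throughout the support of $\nu$, contrary to (1). So $D=0$, as required. Fix this $\nu$.

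**Step 2: $\varepsilon(2t)\le K\varepsilon(t)^2$ for all $t>0$.** Fix $S\in\mathcal S$. For a list $S_1,\dots,S_N$, let $g(J)$ record whether $S$ upsets $\bigcup_{i\in J}S_i$. By Lemma 5, used with $U=\emptyset$ and $U=S$, the function $g$ has sensitivity at most $s$.

For a list $T$ of members of $\mathcal S$, append an independent $t$-sample to $T$. Let $p(T)$ be the probability that $S$ upsets the union of the combined list and that every index of $T$ is critical for $g$ at that list. Let $T_j$ denote a list of $j$ independent draws from $\nu$.

If $S$ upsets the union of a list of length $N$, Lemma 4 gives at least $2^{N-2s}$ splittings of the index set. There are $N!/(j!\,m_1!\,m_2!)$ pairs of index sets that cover the list with $j$ shared indices and $m_1,m_2$ private ones. Given the shared entries, the conditions on the two sides are independent. Moreover,

$$\frac{e^{-2t}(2t)^N}{N!}\cdot2^{-N}\cdot\frac{N!}{j!\,m_1!\,m_2!}=\frac{t^j}{j!}\cdot\frac{e^{-t}t^{m_1}}{m_1!}\cdot\frac{e^{-t}t^{m_2}}{m_2!}.$$

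Summing over $j,m_1,m_2$ yields

$$u_{2t}(S)\le 4^s\sum_{j\ge0}\frac{t^j}{j!}\,\mathbb E\big[p(T_j)^2\big]. \tag{2}$$

We bound the two factors $p(T_j)$ separately. First, $p(T)=0$ if $T$ has more than $s$ entries. Otherwise $W=S\cup\bigcup T$ has at most $k(s+1)$ elements. If $S$ upsets $Z_t\cup\bigcup T$, then $W$ or $\bigcup T$ upsets $Z_t$. By Lemma 1, so does a member of $\mathcal S$ contained in $W$. Hence

$$p(T)\le2^{k(s+1)}\varepsilon(t). \tag{3}$$

Second, let $\rho_{N,j}$ be the probability that $S$ upsets the union of $N$ draws and that the first $j$ indices are critical for $g$. A list has at most $2^s$ sets of critical indices, so

$$\sum_{j\geq 0}\frac{t^j}{j!}\,\mathbb E[p(T_j)]=\sum_{N\geq 0}\frac{e^{-t}t^N}{N!}\sum_{j=0}^N\binom Nj\rho_{N,j}\le2^s u_t(S). \tag{4}$$

Inequalities (2)–(4) prove Step 2.

**Step 3: the sample has the right value.** From now on, let $t$ be $t_0$ times a power of two. Steps 1 and 2 give $K\varepsilon(t)\le2^{-t/t_0}$.

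Generate $Z_{2t}$ as the union of $Z_t$ and an independent copy of it. By Lemma 1 and a union bound over the small subsets of that copy,

$$\Pr[f(Z_{2t})\ne f(Z_t)]\le\pi(t)\,\varepsilon(t),$$

where $\pi(t)=\mathbb E[(kN+1)^k]$ is a polynomial in $t$ depending only on $k$. Lemma 1 also gives $\Pr[f(Z_t)\ne f(V)]\le|\mathcal S|\,\varepsilon(t)$, which tends to zero as $t$ grows. Doubling repeatedly, we obtain

$$\Pr[f(Z_t)\ne f(V)]\le\eta(t):=\sum_{i\ge0}\pi(2^it)\,2^{-2^it/t_0}.$$

The function $\eta$ depends only on $k$ and tends to zero.

Put $a=20kt$. Let $Z=Z_t$, unless $Z_t$ is empty or has more than $a$ elements, in which case let $Z$ be a fixed singleton. By Markov's inequality, this exception has probability at most $e^{-t}+1/20$. For $|Y|\le a$, Lemma 1 now gives

$$\Pr[f(Z\cup Y)\ne f(V)]\le e^{-t}+\tfrac1{20}+\eta(t)+(a+1)^k2^{-t/t_0}.$$

This is at most $1/10$ for a suitable $t$ depending only on $k$. □

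We use the theorem of Vapnik and Chervonenkis [26] in the following form. For every $d$ there is an $m$ such that, given a distribution on a finite set and a family of subsets of VC-dimension at most $d$, some list of $m$ points estimates the probability of every member of the family to within $1/10$.

**Lemma 7.** *Let $Q$ have bounded sensitivity on $\mathcal C$. If $\mathcal C$ is dependent, then $Q$ has certificates of bounded size. If $\mathcal C$ is stable, then $Q$ also has bounded rank.*

*Proof.* Take $a$ from Lemma 6, and write nonempty sets of size at most $a$ as $a$-tuples, allowing repetitions. By dependence, the formula $q_{2a}(\bar x;\bar y)$ shatters at most $d$ tuples, for some $d$. Take the corresponding $m$.

Let $I\in\mathcal C$ be nonempty, and write $f=f_I$ and $V=\mathrm{dom}(I)$. Approximate the random set of Lemma 6 by a list $Z_1,\dots,Z_m$. For every nonempty $Y$ of size at most $a$, at least $8/10$ of the indices $i$ then satisfy $f(Z_i\cup Y)=f(V)$.

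We claim that $C=Z_1\cup\dots\cup Z_m$ is a certificate. Suppose that $C\subseteq X\subseteq V$ and $f(X)\ne f(V)$. Lemma 6, applied to $X$, gives a random $Y$ with $\Pr[f(Z_i\cup Y)=f(X)]\ge9/10$ for each $i$. By averaging, one value of $Y$ has $f(Z_i\cup Y)=f(X)$ for at least $9/10$ of the indices. This is a contradiction. So certificates of size at most $c=am$ exist.

Now let $\mathcal C$ be stable, and let $X_1\subseteq\dots\subseteq X_r$ witness the rank of $I$. For $i\ge2$ the set $X_i$ is nonempty, and $I[X_i]\in\mathcal C$. So $X_i$ has a nonempty certificate $C_i$ of size at most $c$. For $2\le i\le j$ we have $C_j\subseteq C_i\cup C_j\subseteq X_j$, so $f(C_i\cup C_j)=f(X_j)$. Therefore

$$f(C_{2i+1}\cup C_{2j})=\text{yes}\iff j\le i .$$

This is a ladder of length $\lfloor(r-1)/2\rfloor$ for the fixed formula $q_{2c}$. Hence $r$ is bounded. □

### 4.3 The hypotheses are necessary

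We first separate the three classes of queries on bipartite graphs. These have a designated left and right side, and some vertices may be *marked*. A *half graph* has left vertices $l_1,\dots,l_n$ and right vertices $r_1,\dots,r_n$, with $l_i$ adjacent to $r_j$ exactly when $j\le i$.

**Lemma 8.** *On marked bipartite graphs there are*

- *a query $Q_1$ with certificates of bounded size, whose rank is unbounded on half graphs; and*
- *a query $Q_2$ of bounded sensitivity, without certificates of bounded size.*

*Proof.* Let $Q_1$ say that the neighborhoods of the right vertices form a chain under inclusion, and that some left vertex is adjacent to all right vertices.

If the neighborhoods do not form a chain, four vertices certify this. In a yes-instance, the witness is a certificate. In any other nonempty graph, a right vertex with smallest neighborhood is isolated, and is a certificate. Adding the vertices of a half graph in the order $r_1,l_1,r_2,l_2,\dots$ makes the answer alternate.

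For $Q_2$, call a path $u=u_1u_2u_3u_4$ a *track* if it starts on the left and exactly its two ends are marked. A track $u$ *beats* another track $v$ if $u_1$ is adjacent to $v_4$. The graph is *proper* if its tracks are pairwise disjoint and beating is a tournament on them. Let $Q_2$ say that the graph is proper and has a *winner*, a track that beats all others.

An improper graph has a certificate consisting of two tracks. In a proper graph, deleting a vertex preserves properness and destroys at most one track. If there is a winner, only its vertices can be critical. If there is none, each track whose removal creates a winner is the only track beating that winner. Among $n$ tracks that are each beaten exactly once we have $\binom n2\le n$, so $n\le3$. Hence the sensitivity is at most $12$.

For every $c$, there is a tournament with more than $c$ vertices in which any $c$ vertices are all beaten by one further vertex [8]. Encode it by disjoint tracks. This gives a no-instance in which any $c$ vertices lie in an induced yes-instance. □

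The transfer to arbitrary vocabularies uses indiscernibles. Let $G^*$ be either $(\mathbb Q,<)$ or the countable random ordered graph. A family of tuples indexed by $G^*$ is *indiscernible* if isomorphisms between finite substructures of $G^*$, applied to the indices, preserve all formulas.

We use the following standard fact [22]. Given any $G^*$-indexed family in a model of a first-order theory, some model of that theory contains an indiscernible family which retains every formula that held for all index tuples of a given isomorphism type. This follows by compactness from Ramsey's theorem for $(\mathbb Q,<)$, and from the Nešetřil–Rödl theorem [18] for ordered graphs.

**Lemma 9.** *If $\mathcal C$ is not stable, some coloring of $\mathcal C$ has a query with certificates of bounded size and unbounded rank. If $\mathcal C$ is not dependent, some coloring has a query of bounded sensitivity without certificates of bounded size.*

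*Proof.* We treat both cases together, using a countable bipartite graph $G$ in which each side is ordered like $\mathbb Q$.

- In the first case, the sides partition $\mathbb Q$ into two dense sets. A left vertex $i$ is adjacent to a right vertex $j$ when $j<i$.
- In the second case, every open interval of either side contains vertices with any prescribed adjacencies to finitely many vertices of the other side.

By back-and-forth, each description determines $G$ up to isomorphism, and every isomorphism between finite ordered induced subgraphs extends to an automorphism.

A *pattern* consists of a possibly infinite interpretation $M$, a quantifier-free formula $\varphi(\bar x;\bar y;\bar z)$, a tuple $\bar c$, and tuples $\bar a_i,\bar b_j$ indexed by the left and right vertices of $G$, such that:

- every finite induced part of $M$ lies in $\mathcal C$;
- $\varphi(\bar a_i;\bar b_j;\bar c)$ holds exactly when $i$ and $j$ are adjacent;
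- automorphisms of $G$, applied to the indices with $\bar c$ fixed, preserve quantifier-free formulas.

A pattern exists. The first condition is expressed by a universal theory. By hypothesis and compactness, a model of this theory has tuples $\bar a_i\bar b_i$ indexed by $G^*$, on which one quantifier-free formula defines the order or the edge relation, respectively. Make this family indiscernible. In the first case it is already indexed by $\mathbb Q$. In the second, embed $G$ in $G^*$ with the left side before the right side.

Choose a pattern with $|\bar x|+|\bar y|$ minimal.

**Claim A: the entries of all the $\bar a_i$ and $\bar b_j$ are distinct from each other and from those of $\bar c$.** If two positions of one $\bar a_i$ agree, they agree for all $i$, and we can merge two variables. Suppose next that an entry of $\bar a_i$ occurs in $\bar c$, or in the tuple of another vertex $v$. An automorphism that moves $i$, and fixes $v$ in the latter case, shows that two different left tuples agree at this position. Then all left tuples agree there, and we can move the position into $\bar c$. Both outcomes contradict minimality. The right side is symmetric.

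Call a tuple *mixed* if, for each position $p$, its $p$-th entry is the $p$-th entry of some $\bar a_i$, and at least two indices $i$ are used.

**Claim B: if $\bar a$ is mixed, $j^+$ is adjacent to all its indices, and $j^-$ to none, then $\varphi(\bar a;\bar b_{j^+};\bar c)$ and $\varphi(\bar a;\bar b_{j^-};\bar c)$ have the same truth value.** Let the indices be $i_1<\dots<i_m$. For $0\le s\le m$, let $v_s$ be the truth value of $\varphi(\bar a;\bar b_j;\bar c)$ when $j$ is adjacent to exactly those $i_t$ with $t>s$. Such a $j$ exists, and its choice is immaterial.

If the claim fails, then $v_{s-1}\ne v_s$ for some $s$. Consider the left vertices strictly between $i_{s-1}$ and $i_{s+1}$, where $i_0=-\infty$ and $i_{m+1}=+\infty$. Add the right vertices adjacent to all $i_t$ with $t>s$ and to no $i_t$ with $t<s$. These vertices induce a copy of $G$, and within each side they all relate in the same way to the $i_t$ with $t\neq s$.

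Keep as variables only the positions of $\bar a$ that use $i_s$, and move its other entries into $\bar c$. After negating $\varphi$ if necessary, we have a pattern on this copy of $G$ with a shorter $\bar x$. This contradiction proves the claim. The analogous claim for right tuples follows by exchanging the sides and reversing the orders.

**The coloring.** Choose right vertices $j^+,j^-$, left vertices $i^+,i^-$, and a copy $G_0$ of $G$ avoiding them, with the following property: $j^+$ and $i^+$ are adjacent to the whole opposite side of $G_0$, while $j^-$ and $i^-$ are adjacent to none of it. The entries of $\bar c$, $\bar a_{i^\pm}$ and $\bar b_{j^\pm}$ are the *parameters*. Introduce one color for each parameter, one for each position of $\bar x$ and of $\bar y$, and one for marking.

Let $I$ be a colored member of $\mathcal C$ in which each parameter color occurs exactly once. Use those elements as the parameters, and define a bipartite graph $\Gamma(I)$. Its left vertices are the tuples $\bar x$ whose entries have the appropriate position colors and that satisfy

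$$\varphi(\bar x;\bar b_{j^+};\bar c)\wedge\neg\varphi(\bar x;\bar b_{j^-};\bar c).$$

Its right vertices are defined symmetrically. Edges are given by $\varphi$, and a vertex is marked if its first entry is.

Call $I$ *good* if $\Gamma(I)$ is defined and its vertices are pairwise disjoint tuples. Let $Q$ be $Q_1$ in the first case and $Q_2$ in the second. Put $Q^*(I)=Q(\Gamma(I))$ for good $I$, and $Q^*(I)=\text{no}$ otherwise.

If $I$ is not good, it has a certificate of bounded size. This is the empty set if a parameter color is missing, and two elements if one is repeated. Otherwise it consists of the parameters and two overlapping vertices.

If $I$ is good, deleting a non-parameter keeps it good and removes at most one vertex of $\Gamma(I)$. So every critical element of $I$ is a parameter or an entry of a critical vertex. Likewise, the parameters and the entries of a certificate of $\Gamma(I)$ form a certificate of $I$. Thus $Q^*$ inherits the upper bounds of Lemma 8.

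For the lower bounds, let $H$ be a finite induced subgraph of $G_0$ with any marking. Let $I_H$ be induced in $M$ by the parameters and the tuples of $H$, colored as intended. By Claims A and B, $I_H$ is good and $\Gamma(I_H)\cong H$. Each induced subgraph $H'$ of $H$ gives an induced part $I_{H'}$ of $I_H$. So the rank of $I_H$ is at least that of $H$. Also, a certificate of $I_H$ with $c$ elements meets at most $c$ vertices, and these form a certificate of $H$.

Finally, $G_0$ contains all half graphs in the first case, and all finite bipartite graphs in the second. □

*Proof of Theorems 1 and 2.* Lemmas 2 and 3 give the two inclusions stated in the Introduction. Stability and dependence pass to colorings. So Lemmas 3 and 7 give (1)⇒(2) in Theorem 1, and the inclusions give (2)⇒(3). Lemmas 2 and 7 give the only-if direction of Theorem 2. The two remaining implications follow from Lemma 9, read through Lemmas 2 and 3. □

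### 4.4 Trees without equality

An element $e$ is *idle* if it occurs in no tuple of any relation. It has a *twin* $e'\ne e$ if the map sending $e$ to $e'$ and fixing all other elements preserves every relation and its complement.

**Proposition 1.** *On a stable hereditary class, a query is expressible by a safe FOLDT without equality if and only if it has bounded sensitivity and no critical element is idle or has a twin.*

*Proof.* In a safe test without equality, a satisfying assignment uses no idle element, and any element can be replaced by a twin. Deleting such an element therefore changes no test. With Lemma 3, this proves necessity.

For sufficiency, the rank is bounded by Lemma 7. In the tree of Lemma 3, keep only the $H_i$ without idle elements, and drop all equality literals. The tree is still safe.

If test $i$ succeeds in $I$, some map $h:H_i\to I$ preserves all relations and their complements. Elements with the same image are twins. So for each $X$, deleting twins turns $H_i[X]$ into a copy of $I[h(X)]$ without changing the answer. Hence the rank of $H_i$ is at most that of $I$.

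Deleting idle elements preserves rank. So either some remaining $H_i$ with the rank of $I$ embeds in $I$, or $I$ has the rank of the empty interpretation, which is the least possible. In both cases the leaf reached is correct. □

## 5 Deciding expressibility

Call a hereditary class *tree-like* if two conditions hold. First, it is the class of finite models of an MSO sentence $\psi$. Second, there are fixed MSO formulas by which each member can be defined in some finite labeled binary tree, with a set of nodes as its domain. The class is presented by $\psi$ and these formulas.

Examples are words, forests with the ancestor order, the interpretations of treewidth at most $w$, and all MSO-definable hereditary graph classes of bounded clique-width [7].

**Theorem 3.** *Given a tree-like class and an MSO sentence, it is decidable whether the query it defines on that class is in $\Delta_2$, and whether it is expressible by a safe FOLDT. In the latter case a FOLDT can be computed.*

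Tree-like classes need not be stable, so we need a finite witness for unbounded rank. A *template* consists of finite sets $D$ and $P'\subseteq P$, and interpretations $\Theta_n$ on the domains $D\cup(\{1,\dots,n\}\times P)$. We require that every strictly increasing map $\{1,\dots,m\}\to\{1,\dots,n\}$ induces an embedding of $\Theta_m$ in $\Theta_n$. Since arities are bounded, a finite table specifies a template.

Let $\Theta_n'$ be $\Theta_n$ without the elements $(n,p)$ for $p\notin P'$. The template is *alternating* if, for all $n\ge1$, we have $\Theta_n\in\mathcal C$, $Q(\Theta'_n)=\text{yes}$ and $Q(\Theta_n)=\text{no}$.

**Lemma 10.** *A $\Delta_2$ query on a hereditary class has unbounded rank if and only if it has an alternating template.*

*Proof.* An alternating template gives the chain $\Theta_1'\subseteq\Theta_1\subseteq\Theta'_2\subseteq\cdots$.

Conversely, take a long chain witnessing the rank of some $I$. For $i\geq 2$, choose a nonempty certificate $C_i$ of $X_i$ of size at most $c$. List $C_{2i-1}$ followed by $C_{2i}$ as a $2c$-tuple $\bar u_i$. Given any large $N$, Ramsey's theorem yields, from a long enough chain, indices $i_0<\dots<i_N$ on which atomic formulas depend only on the positions involved and on the order of the indices.

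Equality is among these formulas. So an element shared by two of the tuples occupies a constant position in all of them. Let $D$ be the set of shared elements. Let $P$ be the set of other positions, with repetitions identified, and let $P'$ consist of those that occur in the first half. We obtain a template in which $\Theta_n$, for $n\le N$, is induced by $\bar u_{i_1},\dots,\bar u_{i_n}$.

The domain of $\Theta_n$ lies between $C_{2i_n}$ and $X_{2i_n}$. Since $D\subseteq X_{2i_0}$, the domain of $\Theta'_n$ lies between $C_{2i_n-1}$ and $X_{2i_n-1}$. So the conditions for alternation hold for $n\le N$. There are only finitely many templates with $|D|+|P|\le2c$, so one of them serves for arbitrarily large $N$. □

*Proof of Theorem 3.* Every MSO formula has bounded VC-dimension over labeled trees [12]. The class is therefore dependent. By Theorem 2, the query is in $\Delta_2$ exactly when its sensitivity is bounded.

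Being critical is an MSO property of an element. Consider the trees that define models of $\psi$, with exactly the critical elements flagged. They form an MSO-definable set, so we can compute a tree automaton for them [7]. Read this automaton as a context-free grammar that emits one letter per flagged node. The sensitivity is bounded if and only if the resulting language is finite, which is decidable.

If the sensitivity is unbounded, both answers are negative. Otherwise, by Lemmas 3 and 10, there is either an equivalent safe FOLDT or an alternating template, and not both. Search for the two in parallel.

Equivalence with a given FOLDT is decidable, being an MSO question about finite trees. For a given template, $\Theta_n$ and $\Theta_n'$ are uniformly definable in the word $uv^n$, where $u$ lists $D$ and $v$ lists $P$. Whether the template is alternating is thus an MSO question about finite words, and is decidable as well. □

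## 6 Discussion

Bounded sensitivity has a direct meaning for learning. Reveal the elements of an interpretation in random order, and let the learner guess the answer for the part seen so far. The guess changes at step $n$ exactly when the newest element is critical. So the sensitivity is at most $k$ if and only if that probability is at most $k/n$, for every interpretation and every $n$. On stable classes, Theorem 1 turns this average guarantee into a worst-case one. The query is then a FOLDT, and the guess changes boundedly often in every order.

Theorem 1 also locates the gap left by the inclusion of FOLDTs in $\Delta_2$. On colored hereditary classes, the gap opens precisely when a quantifier-free formula has arbitrarily long ladders. Words are the simplest case: "the last letter is $a$" is in $\Delta_2$ but has no FOLDT. There, Theorem 2 says that an arbitrary language is in $\Delta_2$ over the order if and only if its words have boundedly many critical positions. In particular, every such language is regular.

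Two questions are left open. Our proof gives very large trees, and we do not know whether polynomial depth bounds in the spirit of [13] hold on natural sparse classes. Also, on the class of all finite interpretations, bounded sensitivity goes beyond $\Delta_2$, and we do not know whether it still implies first-order definability.
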